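# Poisoning the Query Estimation Step of Locally Differentially Private Range Query Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid-based protocols for Local Differential Privacy (LDP), such as HDG, answer a multidimensional range query by fitting a joint distribution to noisy two-dimensional tables. Existing poisoning attacks succeed by corrupting these tables heavily. **We prove that the fitting loop is itself an amplifier, and that its gain is unbounded.**

We study iterative proportional fitting of the $2\times2$ tables in lexicographic order. The target query has $k$ arbitrary conditions followed by $L$ loose ones, each excluding at most a fraction $\delta$ of the users. If $L\ge Ck^2\delta^{-1}\log(1/\delta)$, then for every dataset a change of $O(\delta)$ per table raises the response to at least $1-4\delta$, even when the true answer is zero. For fixed $k$ and nondegenerate data, this bound on $L$ is optimal up to a constant.

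For fixed $\epsilon$, grid-aligned ranges and sufficiently many users, an attacker who knows the honest grids can make this change with an $O(\delta)$ fraction of fake users. The attack works against every unbiased frequency oracle, and no test on a single grid detects it.

We also determine what remains when the loop is replaced. On these queries, a minimum-distance fit limits the attacker to the value of a linear program, up to $O_k(\delta)$. An adaptive attack forces that value from every estimator that fits consistent tables accurately. The results are asymptotic and concern high-dimensional queries.

## 1 Introduction

LDP lets a server estimate population statistics from reports that users randomize themselves. Range queries are a central application. A range query protocol has three steps: frequency estimation, post-processing, and query estimation.

Fake users can exploit the first step, because the server must magnify each report to undo the privacy noise [2, 3]. Liao et al. [1] showed that they can also exploit the second. The Norm-Sub normalization gives a fake user five to ten times the influence of a real one in their experiments. They ask for more resilient protocols.

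The natural response is to harden the first two steps, so that a small fraction of fake users can move each estimated table only slightly. We ask whether the protocol is then safe. An attack on such a protocol faces three obstacles.

- The tables must stay close to the truth, so they still show that the true answer is small.
- The tables must be nonnegative and agree on shared marginals, or post-processing will alter them.
- The damage must survive every sweep of the fitting loop, although each sweep refits all the tables.

All three can be overcome. Our contributions are the following.

- **An unbounded amplifier.** For every dataset, and every query with $k$ arbitrary conditions followed by $\Omega(k^2\delta^{-1}\log(1/\delta))$ loose ones, an $O(\delta)$ change in the tables drives the response to $1-4\delta$ (Theorems 1 and 2).
- **An attack on HDG.** With known honest grids, aligned ranges and enough users, this change can be delivered through any unbiased oracle. Its gain does not come from Norm-Sub or from chosen hash functions (Theorem 3). If the server fits one joint distribution to full grids of uniform data, no loose conditions are needed in the query (Corollary 4).
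- **Matching limits.** The number of loose conditions is optimal for fixed $k$ and nondegenerate data (Theorem 5). For any query, moving the fitted tables persistently by a constant requires dimension polynomial in $1/\delta$ (Theorem 6).
- **An optimal defense.** For loose queries we identify the value to which a server can confine the attacker if it fits the tables accurately (Theorems 7 and 8).

The required dimensions are far above the three-dimensional queries tested in [1], and we report no experiments. The conclusion is that robust tables do not imply robust answers.

## 2 Related Work

**Data Poisoning Attacks.** Cao et al. [2] introduced targeted attacks on frequency oracles. Cheu et al. [3] and Acharya et al. [4] proved lower bounds against general non-interactive protocols. Our delivery of fake reports adapts an idea from [3], which is to make poisoned reports look like honest reports from another population.

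The closest work is [1]. Its attack on HDG [5] moves all the mass of the relevant grids into the target range, and its Theorem 2 shows that the response is then 1. There the estimation step transmits an error that is already large. In our attack every table remains almost correct.

**Iterative Proportional Fitting.** The procedure is due to Deming and Stephan [6]. Csiszár [7] proved convergence for consistent tables, and we use his divergence identity in Theorem 6. Work on inconsistent tables [8–11] studies convergence and limit cycles. For two marginals, incompatible demands are known to drive some entries to zero [11], and we use a similar squeezing effect. Straszak and Vishnoi [12] study the stability of the exact maximum-entropy solution for feasible marginals. We know of no earlier result showing that nearly correct tables can keep the loop's answer at almost maximal error.

**Defenses.** The grid detector in [1] counts how often each hash function is used. Repairing noisy marginals by linear programming goes back to Barak et al. [13], and bounding a probability by a linear program goes back to Hailperin [14]. Our defense uses these standard tools. The new part is the adaptive attack that matches it.

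## 3 Background

### 3.1 Frequency Estimation in LDP

A channel $Q$ is $\epsilon$-LDP if $Q(z\mid x)\le e^\epsilon Q(z\mid x')$ for all inputs $x,x'$ and reports $z$. An *unbiased frequency oracle* is such a channel together with a map $\phi$ on reports, where $\mathbb E[\phi(z)\mid x]$ is the indicator vector of $x$. The server averages $\phi$ over the reports. Optimal Local Hashing (OLH) is an example, whether users or the server choose the hash functions.

### 3.2 Range Query

A query places a range condition on each of $\lambda$ attributes. For simplicity, these are all the attributes. The *pattern* of a record is $\omega\in\{0,1\}^\lambda$, where $\omega_j=1$ means that condition $j$ is **violated**. Let $\mu$ be the distribution of honest patterns. The true answer is $\mu(\mathbf 0)$.

A *table* $T_{ij}$ is a probability distribution on $\{0,1\}^2$. The honest table $\mu_{ij}$ is the law of $(\omega_i,\omega_j)$. Each entry of a table corresponds to a *cell*, the set of patterns with those two values. Distances between distributions are in total variation unless stated otherwise.

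**Definition 1.** A query is *$(k,L,\delta)$-loose* if $\lambda=k+L$, $k\ge1$, and $\mu(\omega_j=1)\le\delta$ for all $j>k$. The first $k$ attributes form the *head* and the others form the *tail*.

Loose conditions are typical in high dimension. For independent attributes, a query with answer at least $\gamma$ has at most $\delta^{-1}\ln(1/\gamma)$ conditions violated with probability above $\delta$. Requiring the loose conditions to come last is a real restriction.

### 3.3 Range Query Estimation in HDG

HDG [5] divides users evenly among one-dimensional grids with $g_1$ cells and two-dimensional grids with $g\times g$ cells. It then applies rounds of post-processing, each consisting of two operations.

- *Consistency* replaces the sums that different grids assign to the same interval by a weighted average. It is a composition of orthogonal projections that fix consistent grids.
- *Norm-Sub* replaces each frequency $f$ by $\max(f-\theta,0)$, with $\theta$ chosen so that the total is 1. It is the Euclidean projection onto the simplex.

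We call the ranges *aligned* if each is a nonempty proper union of rows of the two-dimensional grids. Then $T_{ij}$ consists of the four block sums of grid $(i,j)$.

**The Fitting Loop.** The server starts from the uniform distribution $p$ on $\{0,1\}^\lambda$.

- *Step* $(i,j)$ rescales each cell of positive mass so that its mass equals its entry in $T_{ij}$. The total mass therefore never exceeds 1.
- *Row* $i$ consists of steps $(i,i+1),\dots,(i,\lambda)$.
- A *sweep* consists of rows $1,\dots,\lambda-1$.

The *response* $r_t$ is $p(\mathbf 0)$ after sweep $t$. We analyze this form of HDG's weighted update, which fits all four cells of each table, as in the proof of [1, Theorem 2]. Theorems 1–3, Corollary 4 and Theorem 5 concern this order of steps.

## 4 Threat Model

**Attack Knowledge and Capability.** Each of $n$ users is fake with probability $\rho$, independently of the others and of the grid assignment. Real users hold independent records from one distribution. Fake users may send arbitrary reports. The attacker knows the protocol, the query and the honest grid frequencies, but sees no honest report.

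**Attack Goal.** The attacker maximizes the response. As in [1], *efficiency* is the increase in the response divided by $\rho$.

To isolate the estimation step, we first consider an attacker who can only move each table by a small distance. We then show how fake users produce such a change.

## 5 Attacks

### 5.1 Strawman Method

The obvious attack adds $\delta$ to entry $(0,0)$ of every table. Any distribution that matches the resulting tables gives the query mass at most $\min_{i<j}\mu_{ij}(0,0)+\delta$. To exceed this bound, the attacker must make the loop finish each sweep far from tables that it has already fitted.

### 5.2 Main Idea

Once row $j$ has finished, attribute $j$ is not examined again until the next sweep. The attacker uses this in two stages.

First, the tail attributes are made to look mutually exclusive, and to be violated only when the head conditions are violated. Each has small mass, but together they demand far more mass than exists. During row $j$ they squeeze out the patterns that violate condition $j$ while satisfying the whole tail. The marginal of attribute $j$ still looks correct, because other patterns now carry its mass.

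Second, almost all of these carrier patterns are placed inside one rare event. The last step of the sweep shrinks that event to its reported size. The released mass goes to patterns that satisfy the whole tail, and among those essentially only $\mathbf 0$ remains.

### 5.3 Attacking the Fitting Loop

Call the tail attributes, in order, the *flags* $f_1,\dots,f_R$ and the *sink* $y$, where $R=L-1$. We also use these symbols for their bits. The following cells are *forbidden*:

1. a head attribute equals 0 and a tail attribute equals 1;
2. two flags both equal 1;
3. $f_i=1$ and $y=0$, for $i<R$;
4. $f_R=1$ and $y=1$.

All other cells are *permitted*. Write $T_{\rm last}$ for the table of $(f_R,y)$. The first theorem shows that this arrangement of zeros determines the outcome, almost regardless of the other entries.

**Theorem 1.** *Let $0<u\le1/8$ and $R\ge(k+2)^2u^{-1}\ln(1/u)$. Start the loop from the uniform distribution, or from any positive product distribution in which each head attribute is 0 with probability at least $u$. There is $\eta>0$, depending only on $u$, $\lambda$ and the starting distribution, with the following property. If every permitted entry is at least $2u$ and every forbidden entry is at most $\eta$, then*
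$$r_t\ge T_{\rm last}(0,0)-2u\qquad\text{for all }t\ge2.$$

The proof is in Appendix A. For a loose query, the arrangement is cheap to create.

**Algorithm.** Let $\sigma$ be the honest head distribution mixed with weight $8\delta$ of the uniform distribution on $\{0,1\}^k$.

1. Use the marginals of $\sigma$ for the head attributes and for pairs of them.
2. Give each flag probability $\delta$ of being 1, and give the sink probability $2\delta$.
3. In every table involving the tail, set the forbidden entry to zero. The two marginals then determine that table.

**Theorem 2.** *Let $0<\delta\le1/8$, and let the query be $(k,L,\delta)$-loose with*
$$L\ge5(k+2)^2\delta^{-1}\ln(4/\delta).\tag{1}$$
*For every such $\mu$, the tables above agree on all one-dimensional marginals and lie within $11\delta$ of the honest tables. They give $r_t\ge1-4\delta$ for all $t\ge2$. This bound persists if permitted entries move by at most $\delta/2$ and forbidden entries rise to at most some $\eta(\delta,\lambda)>0$.*

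The proof is in Appendix B. Because the bound holds after every sweep but the first, running the loop longer does not help.

### 5.4 Attacking HDG

**Theorem 3.** *Under the assumptions of Theorem 2, suppose that the ranges are aligned and $34\delta(e^\epsilon-1)\le\rho\le1$.*

*(a) Fix the grids, any unbiased $\epsilon$-LDP frequency oracle, and any positive number of post-processing rounds. There is an attack for which, with probability tending to 1 as $n\to\infty$, $r_t\ge1-4\delta$ for all $t\ge2$. The reports in each grid are distributed exactly as honest reports from some frequency vector, and these vectors are mutually consistent.*

*(b) With OLH, one post-processing round and fixed $\epsilon$, a variant achieves the same response with probability at least $0.99$ using $n=\mathrm{poly}(\lambda,g_1,g,1/\delta)$ users.*

The proof is in Appendix C. In part (a), post-processing leaves the intended grids unchanged. Every test on a single grid, including the maximum-load test of [1], rejects with at most its worst-case false-alarm probability. Part (b) uses the one-round protocol analyzed in [1].

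**Efficiency.** On exact honest tables, the loop converges to a distribution having those tables [7, Theorem 3.2]. Its limiting response is then at most $\mu(\omega_1=0)$. Suppose this probability is at most $1/2$. Relative to that baseline, the attack has efficiency at least $(1/2-4\delta)/\rho$. For fixed $k$ and $\epsilon$, the smallest $\delta$ and $\rho$ allowed above give efficiency $\Omega(L/\log L)$, provided the tail is that loose. No attack has efficiency above $1/\rho$.

**Practical Considerations.** The tolerance $\eta$ in our proof is exponentially small in a polynomial of $\lambda$, so part (a) needs very many users. Part (b) avoids this by having Norm-Sub round the forbidden entries to zero. We do not claim exact indistinguishability for that variant.

A server might instead fit one joint distribution to the full grids and answer all queries from it. The attacker can then use attributes that the query does not mention.

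**Corollary 4.** *Let $g\ge8$ and $\delta=1/g$, and let $L$ satisfy (1). Suppose the honest data are uniform on $[g]^{k+L}$, and the server runs the loop on this domain with the full $g\times g$ grids. For every nonempty range query on the first $k$ attributes, there are consistent grids within $11\delta$ of the honest ones that give a response of at least $1-4\delta$ after every sweep $t\ge2$.*

Here consistency again refers to one-dimensional marginals, and the grids are taken without sampling noise. The proof is in Appendix B.

### 5.5 Limits of the Attack

The dependence on $\delta$ in (1), including the logarithm, cannot be improved.

**Theorem 5.** *Let the query be $(k,L,\Delta)$-loose with $L\ge1$. Let $\beta>0$ be a lower bound on $\mu(\omega_1=1)$ and on $\mu(\omega_1=1,\omega_l=0)$ for $2\le l\le k$. Suppose every table is within $\Delta$ of the honest one, where $0<\Delta\le\beta/8$. If $r_t\ge1-\gamma$ for all large $t$, with $0<\gamma\le1/2$, then*
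$$L\ge\frac{\beta}{8\Delta}\left(\ln\frac1{2\gamma}-k\ln\frac2\beta\right).$$

Taking $\Delta=11\delta$ and $\gamma=4\delta$ gives $L=\Omega(\delta^{-1}\log(1/\delta))$ for fixed $k$ and $\beta$. Some polynomial dependence on the dimension is necessary for every query.

**Theorem 6.** *For any query and any $\mu$, suppose every table is within $\Delta$ of the honest one. Let $p^{(t)}$ be the iterate after sweep $t$. Then*
$$\limsup_{m\to\infty}\frac1m\sum_{t=1}^m\max_{i<j}\big\|p^{(t)}_{ij}-\mu_{ij}\big\|_1\le9\lambda^3\sqrt\Delta.$$

Both proofs are in Appendix D. These limits concern the estimation step alone. They do not restrict attacks that move the tables by more.

## 6 Defense and Adaptive Attack

### 6.1 Defense

Checking the tables for joint consistency on a few attributes at a time is insufficient. Fix $m\ge2$ with $(m+9)\delta\le1$. Give the sink probability $m\delta$, and mix a further weight $(m+1)\delta$ of the all-ones pattern into $\sigma$. Theorem 1 still applies, and the tables move by $O(m\delta)$. The tables on the head, the sink and any $m$ flags now come from one distribution. To construct it, place the sink and $f_R$ on disjoint parts of the all-ones mass, and place the other flags disjointly inside the sink.

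A global fit does help. The *minimum-distance estimator* chooses a distribution $\hat p$ that minimizes the largest distance between $\hat p_{ij}$ and $T_{ij}$, and returns $\hat p(\mathbf 0)$. Define
$$U=\max\{\nu(0^k):\ \nu\text{ has the same one- and two-dimensional marginals as the head of }\mu\}.$$

**Theorem 7.** *There is a constant $C_k$, depending only on $k$, such that the following holds. If every table is within $\Delta$ of the honest one, the minimum-distance estimator returns at most $U+C_k\Delta$.*

The bound is independent of the length of the tail.

### 6.2 Adaptive Attack

The attacker can still reach $U$. It uses the tail to label the patterns of a chosen distribution, so that the tables leave the server no alternative.

**Theorem 8.** *Let the query be $(k,L,\delta)$-loose with $L\ge\delta^{-1}+(k+1)^2$. There is a distribution $\nu^+$ on patterns whose tables are within $2\delta$ of the honest ones, such that every distribution $p$ whose tables are within $\tau$ of those of $\nu^+$ satisfies*
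$$p(\mathbf 0)\ge U-4kL^2\tau.$$

Both proofs are in Appendix E. For aligned ranges, Appendix C delivers these tables when $\rho\ge6\delta(e^\epsilon-1)$. Thus, as $n\to\infty$, the attacker obtains $U$ from every estimator whose fitting error vanishes as its input approaches a jointly consistent family of tables.

The gap can be large. For $k=2^m-1$ independent fair head conditions, the true answer is at most $2^{-k}$. The nonzero parities of $m$ fair bits show that $U\ge1/(k+1)$.

For uniform honest records, this attack can be made undetectable by any test. Draw a pattern from $\nu^+$ and then a uniform record with that pattern. The grids of this population are within $2\delta$ of the honest grids. By Lemma 10, all reports can then be distributed jointly as in an honest run on it.

## 7 Conclusion

On high-dimensional queries with a loose tail, the estimation step can turn a vanishing error in every table into an almost maximal error in the answer. Hardening frequency estimation and normalization therefore does not suffice. A global fit reduces the damage to the linear-programming bound, and an accurate fit cannot reduce it further.

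We have not settled queries in which every condition excludes a constant fraction of users, other orders of steps, or the optimal dependence on $k$.

## Ethics Considerations

This work is mathematical. It used no personal data and attacked no deployed system.

## A Proof of Theorem 1

Call a pattern *valid* if it lies in no forbidden cell. The valid patterns are:

- the $2^k$ *quiet* patterns, whose tail is all zero;
- for $1\le i\le R$, the pattern $F_i$ with an all-ones head, with $f_i$ as its only nonzero flag, and with $y=1$ exactly when $i<R$;
- the pattern with an all-ones head, no nonzero flag, and $y=1$.

Every permitted cell contains a valid pattern. Let $m_0$ be the smallest initial mass of a pattern, and put
$$P=\binom\lambda2,\qquad K=\frac{k(k+1)}2,\qquad c=m_0u^{2P},\qquad\eta=u\,c^P2^{-\lambda}.$$
Since $\eta\le u/\lambda$, we have $(1+\eta/(2u))^L\le2$. Every cell has mass at most 1, so each step multiplies each valid pattern by at least $2u$.

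**Step 1: Invalid patterns stay light.** We prove two statements together, by induction over steps.

(i) When a table is visited, its permitted cells have mass at least $c$.

(ii) From the end of sweep 1 onward, invalid patterns have total mass at most $u$.

In the first two sweeps, (i) holds because each valid pattern still has mass at least $c$.

Suppose (i) has held so far and sweep 1 has finished. For an invalid pattern, consider the most recent step that placed it in a forbidden cell. Its mass after that step was at most $\eta$. Fewer than $P$ steps have followed, each multiplying it by at most $1/c$. The total invalid mass is therefore at most $2^\lambda\eta c^{-P}=u$, which is (ii).

Statement (ii) gives the following fact, from the last step of sweep 1 onward:

> $(*)$ Just after a step, the valid patterns in each permitted cell have total mass at least the cell's entry minus $u$, and hence at least $u$.

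At the next visit to that table, they have mass at least $u^{P+1}\ge c$. This gives (i) in all later sweeps.

**Step 2: The target survives the head rows.** Consider row $j\le k$ of any sweep. Each of its $k-j$ head steps multiplies $p(\mathbf 0)$ by at least $u$.

For $l>k$, put $a_l=T_{jl}(0,0)\ge2u$. After step $(j,l)$, the event $\omega_j=0$ has mass at most $a_l+\eta$. The tail steps therefore multiply $p(\mathbf 0)$ by at least
$$a_{k+1}\prod_{l=k+2}^{\lambda}\frac{a_l}{a_{l-1}+\eta}\ \ge\ 2u\left(1+\frac\eta{2u}\right)^{-L}\ge u.$$
So row $j$ multiplies $p(\mathbf 0)$ by at least $u^{k-j+1}$. Rows $1,\dots,j$ together multiply it by at least $u^K$.

**Step 3: The first sweep.** The event that the head is zero starts with mass at least $u^k$. After the head steps of row 1, it has mass at least $u^{2k-1}$.

At that moment, conditionally on $\omega_1=0$, the head and the individual tail attributes are independent. The tail steps of row 1 preserve this independence and the conditional law of the head. Step $(1,l)$ sets the conditional odds of $\omega_l=1$ to at most $\eta/(2u)$. The row ends with $p(\omega_1=0)\ge2u$, and therefore
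$$p(\mathbf 0)\ge2u\cdot u^{2k-1}\cdot\tfrac12=u^{2k}.$$

By Step 2, $p(\mathbf 0)\ge u^{k+K}$ at the end of row $k$. All later steps of the sweep multiply the quiet patterns by a common factor. Thus $\mathbf 0$ retains at least a fraction $u^{k+K}$ of the quiet mass.

The quiet patterns are exactly the valid patterns in cell $(0,0)$ of $T_{\rm last}$. By $(*)$,
$$r_1\ge u^{k+K+1}.\tag{2}$$

**Step 4: The squeeze.** Fix a sweep $t\ge2$ and a row $j\le k$. Let $N_0$ be the set of quiet patterns with $\omega_j=1$, and let $N_i=N_{i-1}\cup\{F_i\}$.

The pattern $F_i$ is the only valid one with $\omega_j=f_i=1$. So after step $(j,f_i)$, fact $(*)$ gives $p(F_i)\ge u$, and
$$p(N_{i-1})\le p(N_i)-u\le(1-u)\,p(N_i).$$
Each later flag step in this row multiplies all of $N_i$ by one factor, which preserves the inequality between the two ends. Hence $p(N_0)\le(1-u)^R$ after step $(j,f_R)$.

In step $(j,y)$, the set $N_0$ shares its cell with $F_R$, whose mass is at least $u$. The multiplier is at most $1/u$. At the end of row $j$,
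$$p(N_0)\le(1-u)^R/u.\tag{3}$$

**Step 5: Conclusion.** Suppose $r_{t-1}\ge u^{k+K+1}$, which holds for $t=2$ by (2). Step 2 gives $p(\mathbf 0)\ge u^{k+2K+1}$ at the end of each head row of sweep $t$.

A quiet pattern whose last 1 is in position $j$ agrees with $\mathbf 0$ on all later attributes. Its ratio to $p(\mathbf 0)$ is therefore fixed from the end of row $j$ to the end of the sweep. We apply (3) for each $j$, using $k\le u^{-k}$ and $(1-u)^R\le u^{(k+2)^2}$. At the end of the sweep,
$$\frac{p(\text{quiet patterns other than }\mathbf 0)}{p(\mathbf 0)}\le k(1-u)^Ru^{-(k^2+2k+2)}\le u.$$
By $(*)$,
$$r_t\ge(1-u)\big(T_{\rm last}(0,0)-u\big)\ge\max\{T_{\rm last}(0,0)-2u,\ u^2\}.$$
Since $u^2\ge u^{k+K+1}$, the induction continues. ∎

## B Proofs of Theorem 2 and Corollary 4

**Theorem 2.** Each head marginal of $\sigma$ has both probabilities at least $4\delta$, and each head table has all entries at least $2\delta$. Put $s_j=\sigma(\omega_j=1)$. The other tables are as follows.

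| Pair | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| head $j$, flag | $1-s_j$ | $0$ | $s_j-\delta$ | $\delta$ |
| head $j$, sink | $1-s_j$ | $0$ | $s_j-2\delta$ | $2\delta$ |
| flag, flag | $1-2\delta$ | $\delta$ | $\delta$ | $0$ |
| $f_i$ with $i<R$, sink | $1-2\delta$ | $\delta$ | $0$ | $\delta$ |
| $f_R$, sink | $1-3\delta$ | $2\delta$ | $\delta$ | $0$ |

The marginals agree, and every permitted entry is at least $\delta$. The distances to the honest tables are bounded as follows.

- Head tables move by at most $8\delta$.
- For a head–tail pair, resetting the tail bit to zero moves the new table by at most $2\delta$ and the honest table by at most $\delta$. The two results differ by at most $8\delta$, for a total of $11\delta$.
- For a tail pair, both tables put at least $1-3\delta$ on $(0,0)$, so they differ by at most $3\delta$.

After the allowed perturbation, permitted entries are at least $\delta/2$, and $T_{\rm last}(0,0)\ge1-7\delta/2$. Condition (1) lets us apply Theorem 1 with $u=\delta/4$. This gives $r_t\ge1-4\delta$. ∎

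**Corollary 4.** Choose one point of $[g]^k$ inside the query. For each head attribute, declare only that point's coordinate to be in range. For each tail attribute, declare exactly one value to be out of range. This auxiliary query is $(k,L,\delta)$-loose.

Spread each table of Theorem 2 uniformly over its four blocks. The resulting grids are consistent and within $11\delta$ of uniform. By induction, every iterate is uniform on the records sharing a pattern, and its pattern masses follow the binary loop. The initial pattern law is a positive product distribution in which each head attribute is 0 with probability $\delta$. Theorem 1 applies with $u=\delta/4$, and every record with pattern $\mathbf 0$ satisfies the original query. ∎

## C Proof of Theorem 3

**Lemma 9.** *Suppose the ranges are aligned, and the tables $T_{ij}$ agree on their marginals and lie within $\Delta$ of the honest tables. Then there are nonnegative consistent grids, each within $3\Delta$ of its honest counterpart, whose block sums are the $T_{ij}$.*

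*Proof.* Let $m_j$ be the honest one-dimensional grid. Rescale it separately inside and outside the range to obtain $m_j'$ with the prescribed two masses. On a side with no honest mass, use the uniform distribution. Then $m_j'$ is within $\Delta$ of $m_j$.

Fix a pair $(i,j)$ with honest grid $v$. Multiply each positive entry of $v$, lying in row $x$, column $z$ and block $(a,b)$, by
$$\min\left\{1,\ \frac{T_{ij}(a,b)}{\mu_{ij}(a,b)},\ \frac{m_i'(x)}{m_i(x)},\ \frac{m_j'(z)}{m_j(z)}\right\}.$$
This removes mass at most $3\Delta$. Afterward, no row, column or block exceeds its target.

On each side $a$, the row deficits sum to the deficits of blocks $(a,0)$ and $(a,1)$, and likewise for columns. Fill each block's deficit in proportion to the product of its row and column deficits. All targets are then met, and the result is within $3\Delta$ of $v$. ∎

**Lemma 10.** *Let $Q$ be $\epsilon$-LDP and let $v$ be a distribution. Let $v'$ be a real vector summing to 1, with $\frac12\|v'-v\|_1\le\rho/(e^\epsilon-1)$. Then $A=Qv+Q(v'-v)/\rho$ is a probability distribution, and $(1-\rho)Qv+\rho A=Qv'$.*

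*Proof.* Only nonnegativity needs checking. For a report $z$, let $b=\min_xQ(z\mid x)$, so that $b\le Q(z\mid x)\le e^\epsilon b$ for every $x$. The positive and negative parts of $v'-v$ have equal mass. Hence
$$Q(v'-v)(z)\ge-\tfrac12\|v'-v\|_1(e^\epsilon-1)b\ge-\rho b\ge-\rho\,Qv(z).$$
If the server assigns a seed, apply this argument separately for each seed. ∎

**Part (a).** Lift the tables of Theorem 2 by Lemma 9, obtaining grids $v'$ within $33\delta$ of the honest grids. Fake users sample from the distribution $A$ of Lemma 10. The reports in each grid are then independent with law $Qv'$, so the estimates converge in probability to $v'$.

Consistency and Norm-Sub are continuous and fix these grids. The tables therefore converge in probability to those of Theorem 2. With probability tending to 1 they lie within its tolerance, which does not depend on $t$.

**Part (b).** Put $\kappa=\delta/(10g)$. In every grid with a forbidden block, subtract total mass $\kappa$ uniformly from that block and from the diagonally opposite block. Add total mass $\kappa$ uniformly to each of the other two blocks.

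The resulting signed grids $v''$ have the same row and column sums as $v'$. Each forbidden grid cell is at most $-\kappa/g^2$. Also $\frac12\|v''-v\|_1\le34\delta$, so Lemma 10 makes the estimates unbiased for $v''$.

Let $e=\kappa/(4g^2)$. For fixed $\epsilon$, each OLH summand is bounded by a constant. By Markov's inequality, polynomially many users make the Euclidean error over all grids at most $e$, with probability at least $0.99$. Consistency fixes $v''$ and does not increase this error.

Let $f$ be a two-dimensional grid after consistency. Its Norm-Sub threshold satisfies
$$1=\sum_x\max(f_x-\theta,0)\ge\sum_xf_x-g^2\theta\ge1-g^2e-g^2\theta,$$
so $\theta\ge-e$. In a forbidden grid cell, $f_x-\theta\le-\kappa/g^2+2e<0$. Every forbidden entry therefore becomes exactly zero.

Norm-Sub is nonexpansive and fixes $v'$. Its output is thus within Euclidean distance $4\kappa+e\le5\kappa$ of $v'$. Each block sum changes by at most $5g\kappa=\delta/2$, and Theorem 2 applies. ∎

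## D Proofs of Theorems 5 and 6

**Theorem 5.** Let $B=(1,0,\dots,0)$. Outside row 1, the patterns $B$ and $\mathbf 0$ always share a cell. The entries of those cells are positive, because the response is positive in late sweeps. The estimates below show that the entries for $B$ in row 1 are positive too. Thus $p(B)>0$ at all times.

Consider a sweep that starts with $p(\mathbf 0)\ge1-\gamma$. Row 1 multiplies $p(\mathbf 0)$ by at most $1/(1-\gamma)\le2$.

Put $s_1=\gamma$ and $s_l=T_{1l}(1,0)+T_{1l}(1,1)$ for $l\ge2$. Before step $(1,l)$, the event $\omega_1=1$ has mass at most $s_{l-1}$. Row 1 therefore multiplies $p(B)$ by at least
$$\prod_{l=2}^\lambda\frac{T_{1l}(1,0)}{s_{l-1}}=\frac{s_\lambda}{\gamma}\prod_{l=2}^\lambda\frac{T_{1l}(1,0)}{s_l}.$$

We have $s_l\ge\beta/2$ for all $l\ge2$. For $l\le k$, the factor $T_{1l}(1,0)/s_l$ is at least $\beta/2$. For $l>k$, we have $T_{1l}(1,1)\le2\Delta$, so the factor is at least $1-4\Delta/\beta\ge e^{-8\Delta/\beta}$.

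Each late sweep therefore multiplies $p(B)/p(\mathbf 0)$ by at least
$$\frac1{2\gamma}\left(\frac\beta2\right)^ke^{-8\Delta L/\beta}.$$
The ratio is positive and is at most 1 after every late sweep. This factor must therefore be at most 1, which is the claim. ∎

**Theorem 6.** Let $P=\binom\lambda2$. The bound is trivial if $P\Delta>1/16$, so assume otherwise.

Let $\mu'$ be $\mu$ conditioned on avoiding every cell of honest mass below $2\Delta$. This removes mass at most $8P\Delta\le1/2$, so $\|\mu'-\mu\|_1\le16P\Delta$. Every cell $x$ charged by $\mu'$ satisfies $T(x)\ge\mu(x)/2$ and $\mu'(x)\le4T(x)$. Writing $D$ for Kullback–Leibler divergence, each pair $S$ satisfies
$$D(\mu'_S\|T_S)\le-\ln(1-8P\Delta)+\sum_{x:\,\mu'(x)>0}\mu'(x)\frac{\Delta}{T(x)}\le32P\Delta.$$

Patterns charged by $\mu'$ keep positive mass. A step on $S$ changes $D(\mu'\|p)$ by exactly
$$D(\mu'_S\|T_S)-D(\mu'_S\|p_S).$$
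The quantity $D(\mu'\|p)$ starts finite and stays nonnegative, since $p$ has mass at most 1. The long-run average of $D(\mu'_S\|p_S)$ over steps is therefore at most $32P\Delta$.

Let $e_s=\|p_S-\mu_S\|_1$ just before step $s$. Pinsker's inequality applies after placing any missing mass on a dummy point. Together with Jensen's inequality, it bounds the long-run average of $e_s$ by $8\sqrt{P\Delta}+16P\Delta$.

Step $s$ moves $p$ by at most $e_s+2\Delta$ in $\ell_1$. At the end of a sweep, each table's error is therefore at most $2\sum_s(e_s+2\Delta)$, where the sum is over that sweep. The long-run average of this bound is at most
$$2P\big(8\sqrt{P\Delta}+18P\Delta\big)\le25P^{3/2}\sqrt\Delta\le9\lambda^3\sqrt\Delta.\qquad∎$$

## E Proofs of Theorems 7 and 8

**Theorem 7.** The distribution $\mu$ fits the received tables within $\Delta$, so $\hat p$ does too. The tables of $\hat p$ are thus within $2\Delta$ of the honest ones.

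Hoffman's theorem [15] states that the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. The constant depends only on the constraint matrix and the norms. Apply this to the polyhedron defining $U$, whose matrix depends only on $k$. The head law of $\hat p$ is within $C_k\Delta$ of a feasible distribution. Hence
$$\hat p(\mathbf 0)\le\hat p(\text{head}=0^k)\le U+C_k\Delta.\qquad∎$$

**Theorem 8.** The program defining $U$ has $1+k+\binom k2$ equality constraints. It therefore has an optimal solution $\nu$ supported on at most $(k+1)^2$ patterns.

Split the mass of each nonzero pattern into pieces of size at most $\delta$. At most $\delta^{-1}+(k+1)^2\le L$ pieces are needed. Assign each piece its own tail attribute, which equals 1 on that piece and 0 elsewhere. Unused tail attributes are always 0, and the mass on $0^k$ receives a zero tail. This defines $\nu^+$.

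Its head tables are exactly honest. Each tail attribute equals 1 with probability at most $\delta$ under both $\nu^+$ and $\mu$. The comparisons in Appendix B then show that every other table moves by at most $2\delta$.

Let $S=\sum_{l>k}\omega_l$. For every pattern,
$$\mathbf 1[\omega=\mathbf 0]\ \ge\ 1-S-\sum_{j\le k}\left(\omega_j-\omega_jS+\binom S2\right).\tag{4}$$
Indeed, for $S=0$ the right side is $1-\sum_{j\le k}\omega_j$. For $S\ge1$, each bracket is at least $\omega_j(S-1)(S-2)/2\ge0$, so the right side is nonpositive.

Under $\nu^+$, we have $S\le1$, and $S=1$ exactly when the head is nonzero. Every bracket vanishes, so the right side of (4) has expectation $U$.

Apart from its constant, the right side is a signed sum of at most
$$L+k\left(1+L+\binom L2\right)\le4kL^2$$
monomials, each of degree at most two. Passing from $\nu^+$ to $p$ changes the expectation of each monomial by at most $\tau$. Taking expectations in (4) gives $p(\mathbf 0)\ge U-4kL^2\tau$. ∎
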